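# With a small success rate, the (1+1) evolution strategy matches worst-case Langevin dynamics on smooth functions without plateaus

Claude

*Autonomous unpublished manuscript*

## Abstract

The (1+1) evolution strategy never accepts a worse point, and it is commonly regarded as a local optimizer. We show that in high dimension it inherits guarantees of annealing. We consider Gaussian mutations adapted by the usual success rule, with the constant 1/5 replaced by a sufficiently small constant that does not depend on the dimension $n$.

Let $f$ obey dimension-free smoothness bounds and have no plateaus in a bounded region $\{E<f<E'\}$ with $E'-E=O(n)$. Suppose that, at every sufficiently low temperature, Langevin dynamics gets from every point of this region to level $E$ in constant time with constant probability. Then the evolution strategy gets to level $E+\varepsilon n$ in $O(n)$ steps with probability $1-e^{-\Omega(n)}$. It may start anywhere below level $E'-\varepsilon n$ where the gradient has length $\Omega(\sqrt n)$, with mutation strength $\Theta(1/\sqrt n)$. No convexity, separability or sparsity is assumed.

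We give two applications in which all variables interact. On random homogeneous polynomials over the sphere, the strategy comes arbitrarily close to the threshold energy in $O(n)$ evaluations, which is the optimal order among all black-box algorithms. On wide two-layer networks with bounded analytic neurons, weight decay and a fixed training set, it comes within $\varepsilon$ of the globally minimal loss in $O(n)$ evaluations, even from points where gradient flow fails. The constants are large, and nothing is claimed for the success rate 1/5 itself.

*Keywords:* Runtime analysis; Evolution strategies; Multimodal optimization; Langevin dynamics; Spin glasses

## 1. Introduction

Evolution strategies are applied to functions $f:\mathbb R^n\to\mathbb R$ about which little is known, and in particular to multimodal ones. Their runtime theory began with a much simpler class. Jägersküpper [13] proved that the (1+1) evolution strategy ((1+1) ES) with the 1/5-rule takes $\Theta(n)$ steps to halve the distance from the optimum when $f$ is an increasing function of that distance.

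Since then, linear convergence has been established for smooth strongly convex functions and for certain other unimodal ones [1,16]. For general non-convex functions, the published guarantees that we know of are local. The (1+1) ES has a critical limit point [9], passes saddle points [10], and finds a point with gradient length below $\varepsilon$ in $O(n/\varepsilon^2)$ steps, for fixed smoothness and initial gap [11]. Non-elitist strategies converge linearly near non-degenerate local minima [8]. Global search has been studied mainly for large populations, with the help of approximate models [21].

We start from two side remarks in [13]. The first is that a different selection rule turns the (1+1) ES into something like the Metropolis algorithm. The second is that, for the functions considered there, 1/5 may be replaced by any constant in $(0,1/2)$ without changing the order of the runtime. We show that these remarks are connected. A small target success rate can take the place of Metropolis selection.

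As the benchmark we use the small-step limit of the Metropolis algorithm [7], the *Langevin diffusion*

$$\mathrm dX_t=-\beta\,\nabla f(X_t)\,\mathrm dt+\sqrt2\,\mathrm dW_t. \tag{1}$$

Here $W$ is a Brownian motion and $1/\beta$ is the temperature. This process escapes from local minima by going uphill. The (1+1) ES cannot go uphill, but a single mutation changes all $n$ coordinates. Hence some coordinates can climb over a barrier while the others pay for it. We prove that this suffices, without any assumption on which variables interact.

### 1.1. The algorithm

Given $x_0\in\mathbb R^n$ and a mutation strength $\sigma>0$, step $t=1,2,\dots$ of the (1+1) ES is as follows.

1. Draw a standard normal vector $z_t\in\mathbb R^n$ and put $y:=x_{t-1}+\sigma z_t$.
2. If $f(y)\le f(x_{t-1})$, the step is *successful* and $x_t:=y$. Otherwise $x_t:=x_{t-1}$.

The steps are grouped into *phases* of $n$ steps, during which $\sigma$ is fixed. The *$p$-rule* doubles $\sigma$ after a phase with more than $pn$ successful steps and halves it after any other phase. For $p=1/5$ this is the algorithm of [13].

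We write $\ell:=\sigma\sqrt n$ for the typical length of a mutation and $\ell_j$ for its value in phase $j$. The algorithm uses only comparisons, so all results carry over to strictly increasing transformations of $f$.

### 1.2. The function scenario

We scale $f$ like a sum of $n$ terms of order one. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. For a continuously differentiable $\psi$ with compact support, put

$$\mathcal E_\beta(\psi):=\int|2\nabla\psi+\beta\psi\nabla f|^2\,\mathrm dx .$$

**Definition 1.** A *scenario* is a family of continuous functions $f:\mathbb R^n\to\mathbb R$, in varying dimensions, each with two levels $E<E'$ such that the *band* $B:=\{x\mid E<f(x)<E'\}$ is bounded. Constants, and the meaning of "$n$ large", may depend on the scenario but not on its member. We consider three conditions.

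- **(A1) Smoothness.** There is a constant $L\ge1$ such that $E'-E\le Ln$, $f$ is $C^3$ on $B$, and on $B$
$$|\nabla f|\le L\sqrt n,\qquad\|\nabla^2f\|\le L,\qquad\|\partial_v\nabla^2f\|_F\le L|v|\quad\text{for all }v\in\mathbb R^n.$$
- **(A2) No plateaus.** For every $\omega>0$ there is an $\eta>0$ such that $S_\eta:=\{x\in B\mid|\nabla f(x)|^2<\eta n\}$ has volume at most $\omega^n$ for $n$ large.
- **(A3) No traps.** There is a $\beta_0>0$ with the following property. For every $\beta\ge\beta_0$ there is a $c>0$ such that, for $n$ large, $\mathcal E_\beta(\psi)\ge cn\int\psi^2$ for all $\psi\in C^1_c(B)$.

All three conditions are invariant under rotations. Condition (A3) says that the diffusion (1) leaves the band at rate $\Omega(n)$. It does not exclude local minima.

**Definition 2.** An event happens *with overwhelming probability* (w. o. p.) if it fails with probability $e^{-\Omega(n)}$.

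### 1.3. The results and their background

Under (A1)–(A3), and for a sufficiently small constant $p$, the (1+1) ES w. o. p. crosses the band, up to $\varepsilon n$ at either end, in $O(n)$ steps (Theorem 9). It must start with $|\nabla f(x_0)|=\Omega(\sqrt n)$ and $\ell_1=\Theta(1)$. Condition (A3) can be replaced by the assumption that low-temperature Langevin dynamics crosses the band in constant time from every starting point (Theorem 11). The applications are Theorems 14–16.

Several ingredients come from earlier work.

- The normal approximation of a single step underlies the scaling limits of the Metropolis algorithm for product densities [14,19].
- The ratio $\Delta f/|\nabla f|^2$, which will act as an inverse temperature, is the configurational inverse temperature of statistical physics [20].
- Lemma 5 is Nash's Fourier argument [17].
- Condition (A3), and its verification by a vector field, parallel the restricted Cheeger constant of [25]. It is also close in spirit to the locally stationary distributions of [15].
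- For Langevin dynamics, counterparts of our two applications are due to Sellke [22] and to Nitanda, Wu and Suzuki [18] and Chizat [5].

What we add is the transfer to elitist selection. For infinitesimal mutations such a transfer is not to be expected, since evolution then follows the gradient [24]. The main tool is the inequality in Lemma 6, which exploits mutations that are long and rarely successful.

Section 2 examines a single mutation, and Section 3 proves the main inequality. Section 4 contains the runtime analysis. Section 5 gives three ways to verify (A3), and Section 6 treats the two applications.

## 2. A closer look at a single mutation

In this section we assume (A1). Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. We use the standard bound

$$\varphi(u)/\Phi(-u)\le1+u_+\qquad(u\in\mathbb R), \tag{2}$$

where $u_+:=\max\{u,0\}$. For $x\in B$ and constants $\varepsilon>0$ and $\eta\in(0,1]$ we put

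$$a(x):=\frac{\Delta f(x)}n\in[-L,L],\qquad b(x):=\frac{|\nabla f(x)|^2}n\in[0,L^2],$$

$$G(\varepsilon,\eta):=\{x\mid E+\varepsilon n<f(x)\le E'-\varepsilon n,\ b(x)\ge\eta\}.$$

**Lemma 3.** *If $E+\varepsilon n\le f(x)\le E'-\varepsilon n$, then the open ball of radius $\varepsilon\sqrt n/L$ around $x$ lies in $B$. On this ball, $a$ and $b$ are Lipschitz with constant $2L^2/\sqrt n$.*

**Proof.** A segment starting at $x$ can leave $B$ only after $f$ has changed by $\varepsilon n$, and $|\nabla f|\le L\sqrt n$ until then. For a unit vector $v$ we have $|\partial_v\Delta f|\le\sqrt n\,\|\partial_v\nabla^2f\|_F\le L\sqrt n$ and $\big|\partial_v|\nabla f|^2\big|\le2L^2\sqrt n$. □

Let $P_\ell(x)$ be the success probability of a step from $x$ with $\sigma=\ell/\sqrt n$.

**Lemma 4.** *Fix constants $\varepsilon,\eta$ and $0<\ell_-\le\ell_+$. For $n$ large, all $x\in G(\varepsilon,\eta)$ and all $\ell\in[\ell_-,\ell_+]$, the following hold.*

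1. *We have*
$$P_\ell(x)\ge\tfrac12\,\Phi\Big(-\frac{\ell\,a(x)_+}{2\sqrt{b(x)}}\Big)\ge q_\eta(\ell):=\tfrac12\,\Phi\Big(-\frac{\ell L}{2\sqrt\eta}\Big).$$
2. *Given that the step is successful, it decreases $f$ by at least $\kappa:=\frac14\min\{\eta/L,\ \ell_-\sqrt\eta\}$ with probability at least $1/2$.*

**Proof.** Represent the mutation as $W_{\sigma^2}$. With probability $1-o(1)$, the Brownian motion stays in the ball of radius $2\ell_+$ up to time $\sigma^2$. By Lemma 3, $x+W_t$ then stays in $B$, and Itô's formula gives

$$f(x+W_{\sigma^2})-f(x)=\int_0^{\sigma^2}\nabla f(x+W_t)\cdot\mathrm dW_t+\frac n2\int_0^{\sigma^2}a(x+W_t)\,\mathrm dt .$$

Replace $x+W_t$ by $x$ in both integrands. The first error, stopped on leaving the ball, has second moment at most $\sigma^2(2L\ell_+)^2=O(1/n)$. The second error is $O(1/\sqrt n)$ by Lemma 3.

Up to an error that tends to zero in probability, the change of $f$ is therefore normal with mean $\ell^2a(x)/2$ and standard deviation $\ell\sqrt{b(x)}\ge\ell_-\sqrt\eta$. Put $u:=\ell a(x)/(2\sqrt{b(x)})$ and $\vartheta:=\kappa/(\ell\sqrt{b(x)})$. Uniformly in $x$ and $\ell$, the probability of success is $\Phi(-u)+o(1)$, and that of a decrease by at least $\kappa$ is $\Phi(-u-\vartheta)+o(1)$.

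Since $u=O(1)$, the first claim follows. For the second, note that $\vartheta\le1/4$ and $\vartheta u_+\le1/8$. Hence (2) gives

$$\frac{\Phi(-u-\vartheta)}{\Phi(-u)}\ge e^{-\vartheta(1+u_++\vartheta)}\ge e^{-7/16}>\frac12.\qquad□$$

We shall follow the density of the search point, and measure its concentration by the $L^2$-norm. Let $Q_\ell$ denote convolution with the density of $\sigma z$, that is, mutation without selection. It does not increase the $L^2$-norm, and it flattens very concentrated functions.

**Lemma 5.** *For $g\in L^1\cap L^2$ and $r>0$,*

$$\|Q_\ell g\|_2\le e^{-\ell^2r^2/2}\|g\|_2+r^{n/2}\|g\|_1 .$$

**Proof.** The operator $Q_\ell$ multiplies the Fourier transform $\hat g(\xi)$ by $e^{-\sigma^2|\xi|^2/2}$. For $|\xi|>r\sqrt n$ this factor is at most $e^{-\ell^2r^2/2}$. The ball $|\xi|\le r\sqrt n$ has volume at most $(2\pi er^2)^{n/2}$, and $|\hat g|\le\|g\|_1$. By Plancherel's identity, this ball contributes at most $(2\pi)^{-n}(2\pi er^2)^{n/2}\|g\|_1^2\le r^n\|g\|_1^2$ to $\|Q_\ell g\|_2^2$. □

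## 3. Mutations in the absence of traps

Suppose that the search point has density $g$. A step removes $P_\ell g$ and puts back at most $Q_\ell g$. We now show that, for long mutations, what is put back is less concentrated than what is removed, up to an additive term.

The reason is that two exponents agree. By Lemma 4, $P_\ell$ is roughly $\exp(-\ell^2a^2/(8b))$ or larger. Condition (A3), used at $\beta=a/b$, shows that $Q_\ell$ contracts at this same rate plus a positive constant.

In this section and the next we assume (A1)–(A3) and put

$$r:=\sqrt{L\beta_0+1}.$$

It is essential that $r$ does not depend on $\eta$.

**Lemma 6.** *For all constants $\varepsilon,\eta$ there is a constant $\ell^*$ with the following property. For every constant $\ell_+$, for $n$ large, for all $\ell\in[\ell^*,\ell_+]$ and all non-negative $g\in L^2$ that vanish outside $G(\varepsilon,\eta)$,*

$$\|Q_\ell g\|_2\le\tfrac12\|P_\ell g\|_2+r^{n/2}\|g\|_1 .$$

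**Proof.** Let $\beta_1:=\max\{\beta_0,L/\eta\}$. By (A1), $\sqrt{\mathcal E_\beta(\psi)}$ is Lipschitz in $\beta$ with constant $L\sqrt n\,\|\psi\|_2$. By compactness, there is thus a single $c\in(0,1]$ for which (A3) holds for all $\beta\in[\beta_0,\beta_1]$ when $n$ is large.

Partition $[-L,L]\times[\eta,L^2]$ into $N$ rectangles with sides at most $\delta$. Choose the constant $\delta$ so small that $2\delta(2\beta_1+\beta_1^2)\le c/4$ and that $a_+^2/b$ varies by at most $c/4$ on each rectangle. The map $x\mapsto(a(x),b(x))$ then partitions $G(\varepsilon,\eta)$ into $N$ *cells*. The constant $N$ does not depend on $\ell$.

First let $g$ vanish outside one cell. Pick $(\bar a,\bar b)$ in the corresponding rectangle and put $\Lambda:=\bar a_+^2/\bar b+c/2$. We claim that

$$\|Q_\ell g\|_2\le e^{-\ell^2\Lambda/8}\|g\|_2+r^{n/2}\|g\|_1. \tag{3}$$

If $\bar a/\bar b<\beta_0$, then $\Lambda\le r^2$, and (3) follows from Lemma 5.

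Otherwise $\beta:=\bar a/\bar b$ lies in $[\beta_0,\beta_1]$. Let $g_t:=e^{t\Delta/2}g$ and $w(t):=\|g_t\|_2^2$. Then $g_{\sigma^2}=Q_\ell g$, and $w'(t)=-\|\nabla g_t\|_2^2$ for $t>0$. Assume for a contradiction that

$$w(\sigma^2)>e^{-\ell^2\Lambda/4}\,w(0). \tag{4}$$

Since $w$ is decreasing, $w(0)=O(w(t))$ uniformly for $0<t\le\sigma^2$.

Take a smooth $\chi:\mathbb R^n\to[0,1]$ with $|\nabla\chi|\le2$ that equals 1 within distance $2\ell_+$ of the cell and 0 beyond distance $2\ell_++1$. Put $\psi:=\chi g_t$. By Lemma 3, for $n$ large, the support of $\psi$ is a compact subset of $B$ on which $|a-\bar a|\le2\delta$ and $|b-\bar b|\le2\delta$.

Jensen's inequality gives $g_t^2\le e^{t\Delta/2}(g^2)$. Consequently,

$$\int(1-\chi^2)g_t^2\le\mathsf P\{|z|^2>4n\}\,w(0)=o(w(t)),$$

so that $\|\psi\|_2^2=(1-o(1))\,w(t)$. Integration by parts yields

$$\mathcal E_\beta(\psi)=4\|\nabla\psi\|_2^2-n\int(2\beta a-\beta^2b)\,\psi^2 .$$

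Now $2\beta\bar a-\beta^2\bar b=\bar a^2/\bar b$. Hence (A3) and the choice of $\delta$ give

$$4\|\nabla\psi\|_2^2\ge n\,(\bar a^2/\bar b+3c/4)\,\|\psi\|_2^2 .$$

Moreover, $\|\nabla g_t\|_2\ge\|\nabla\psi\|_2-2\sqrt{w(t)}$. For $n$ large we conclude that $4\|\nabla g_t\|_2^2\ge n\Lambda\,w(t)$. Thus $w'\le-n\Lambda w/4$ on $(0,\sigma^2]$. As $n\sigma^2=\ell^2$, this contradicts (4), and (3) is proved.

For $x$ in the cell, $u:=\ell a(x)_+/(2\sqrt{b(x)})$ satisfies $u\le\ell L/\sqrt\eta$ and $u^2/2\le\ell^2(\Lambda-c/4)/8$. By Lemma 4 and (2), $P_\ell(x)\ge e^{-u^2/2}/(6(1+u))$. Therefore

$$e^{-\ell^2\Lambda/8}\le\alpha(\ell)\,P_\ell(x),\qquad\text{where }\alpha(\ell):=6\,(1+\ell L/\sqrt\eta)\,e^{-c\ell^2/32}.$$

Finally, split a general $g$ into its $N$ restrictions to the cells. By (3), the triangle inequality and the Cauchy–Schwarz inequality,

$$\|Q_\ell g\|_2\le\alpha(\ell)\sqrt N\,\|P_\ell g\|_2+r^{n/2}\|g\|_1 .$$

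It remains to choose $\ell^*$ such that $\alpha(\ell)\sqrt N\le1/2$ for all $\ell\ge\ell^*$. □

## 4. Analyzing the runtime: Upper bound

The first phase spreads the search point over a volume of at least $e^{-O(n)}$. Lemma 6 keeps it spread out, so that by (A2) it misses the points with small gradient. At all other points, Lemma 4 guarantees progress.

Fix constants $\varepsilon>0$ and $\gamma\in(0,1]$. We call the initialization *admissible* if

$$E+\varepsilon n<f(x_0)\le E'-\varepsilon n,\qquad|\nabla f(x_0)|\ge\gamma\sqrt n,\qquad\gamma\le\ell_1\le1/\gamma. \tag{5}$$

By (A2), the condition on the gradient is mild. For $\gamma$ small, a random point whose density is bounded by $e^{O(n)}$ w. o. p. avoids the part of $B$ where it fails.

We use Chernoff's bound in the following form. The probability that $k$ trials take place, each having conditional success probability at least $q$ given the past, and that at most $qk/2$ of them succeed, is at most $e^{-qk/8}$.

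**Lemma 7.** *There are positive constants $\theta$ and $K$, depending only on $L,\varepsilon,\gamma$, such that the following holds for every admissible initialization. The event $\mathcal A$ that the first phase has at least $\theta n$ successful steps happens w. o. p. Moreover, $\mathsf P(\mathcal A\cap\{x_n\in U\})\le K^n\operatorname{vol}(U)$ for every measurable $U$.*

**Proof.** For $I\subseteq\{1,\dots,n\}$ let $y_I:=x_0+\sigma\sum_{i\in I}z_i$. For $t\le n$ we have $x_t=y_I$, where $I$ is the set of successful steps so far.

We have $\mathsf P\{|z|^2>5n\}\le(5e^{-4})^{n/2}\le3^{-n}$, and there are $2^n$ sets $I$. So w. o. p. every $y_I$ with $|I|\le\theta n$ is within distance $\sqrt{5\theta n}/\gamma$ of $x_0$.

Choose $\theta$ such that $\sqrt{5\theta}/\gamma\le\min\{\varepsilon,\gamma\}/(2L)$. By (A1) and Lemma 3, all these points then lie in $G(\varepsilon/2,\gamma^2/4)$. There the success probability is at least $q:=q_{\gamma^2/4}(1/\gamma)$ by Lemma 4. If also $\theta\le q/2$, then Chernoff's bound shows that $\mathcal A$ happens w. o. p.

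For $|I|\ge\theta n$, the density of $y_I$ is at most $(2\pi\theta\gamma^2)^{-n/2}$. Summing over $I$ proves the last claim with $K:=2/\sqrt{2\pi\theta\gamma^2}$. □

We now fix the remaining constants, in this order.

1. Let $\zeta:=\sum_{j\ge1}\exp(-4^j\gamma^2/2)$ and $\Gamma:=e^{2\zeta}\max\{K,r\}$.
2. By (A2), choose $\eta\le1$ with $\operatorname{vol}(S_\eta)\le(2\Gamma)^{-n}$ for $n$ large. Write $G:=G(\varepsilon,\eta)$.
3. Take $\ell^*\ge1/\gamma$ as in Lemma 6, and $\kappa$ as in Lemma 4 with $\ell_-=\gamma$.
4. Let $p_0:=\frac12\min\{\theta,\ q_\eta(2\ell^*)\}$.
5. Given a constant $p\in(0,p_0]$, let $M:=\lceil8L/(\kappa p)\rceil+4$ and $\ell_+:=2^M/\gamma$.

Let $T$ be the first time $t\ge n$ at which $x_t\notin G$. Since $f(x_t)$ never increases, $f(x_T)\le E+\varepsilon n$ or $x_T\in S_\eta$.

Call a sequence $\ell_1,\dots,\ell_M$ a *regular schedule* if $\ell_{j+1}\in\{2\ell_j,\ell_j/2\}$ for all $j$, with $\ell_{j+1}=2\ell_j$ whenever $\ell_j<2\ell^*$. Such a sequence doubles until it reaches $\ell^*$ and afterwards stays in $[\ell^*,\ell_+]$. In particular, it never falls below $\ell_1$.

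**Lemma 8.** *Let the (1+1) ES follow a fixed regular schedule in place of the $p$-rule, from an admissible initialization. Then $\mathsf P\{T\le Mn,\ x_T\in S_\eta\}=e^{-\Omega(n)}$.*

**Proof.** For $n\le t\le Mn$ let $\rho_t$ be the density of the measure $\mathsf P(\mathcal A\cap\{T>t,\ x_t\in\cdot\,\})$. It vanishes outside $G$, and $\|\rho_t\|_1\le1$. Lemma 7 gives $\|\rho_n\|_2^2\le K^n$. If step $t+1$ uses length $\ell$, then

$$\rho_{t+1}\le(1-P_\ell)\rho_t+Q_\ell\rho_t. \tag{6}$$

Consider first the phases $j\ge2$ with $\ell_j<\ell^*$. They precede all the others and satisfy $\ell_j\ge2^{j-1}\gamma$. By (6), Lemma 5 and $r\ge1$,

$$\|\rho_{t+1}\|_2\le\big(1+e^{-\ell_j^2/2}\big)\|\rho_t\|_2+r^{n/2}.$$

The product of the factors over all steps of these phases is at most $e^{\zeta n}$. Hence $\|\rho_t\|_2^2\le(t+1)^2\,\Gamma^n$ until they end.

Now consider a phase with length $\ell\ge\ell^*$, and let $\Psi_t:=\int P_\ell\rho_t^2$. On $G$, the right side of (6) is a convex combination of $\rho_t$ and $Q_\ell\rho_t/P_\ell$. Therefore

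$$\rho_{t+1}^2\le(1-P_\ell)\rho_t^2+(Q_\ell\rho_t)^2/P_\ell\qquad\text{on }G.$$

Multiplying by $P_\ell$, integrating, and using Lemma 6, we obtain

$$\Psi_{t+1}\le\Psi_t-\|P_\ell\rho_t\|_2^2+\|Q_\ell\rho_t\|_2^2\le\Psi_t+2r^n .$$

By Lemma 4, $q_\eta(\ell_+)\|\rho_t\|_2^2\le\Psi_t\le\|\rho_t\|_2^2$. So each of the at most $M$ changes of $\ell$ costs only a constant factor, and

$$\|\rho_t\|_2^2=O(n^2\,\Gamma^n)\qquad\text{for all }n\le t\le Mn .$$

For $n\le t<Mn$ it follows that

$$\mathsf P(\mathcal A\cap\{T=t+1,\ x_T\in S_\eta\})\le\int_{S_\eta}Q_\ell\rho_t\le\operatorname{vol}(S_\eta)^{1/2}\,\|\rho_t\|_2=O(n\,2^{-n/2}).$$

By Lemma 7, $\mathsf P(\mathcal A\cap\{x_n\in S_\eta\})\le2^{-n}$, and $\mathcal A$ happens w. o. p. Summing these bounds completes the proof. □

**Theorem 9.** *Let a scenario satisfy (A1)–(A3), and let $\varepsilon>0$ and $\gamma\in(0,1]$ be constants. There is a constant $p_0>0$ such that the following holds for every constant $p\in(0,p_0]$. From every initialization satisfying (5), the (1+1) ES with the $p$-rule w. o. p. finds a point $x$ with $f(x)\le E+\varepsilon n$ within $O(n)$ steps.*

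**Proof.** We show that w. o. p. $T<Mn$ and $x_T\notin S_\eta$.

*The schedule is regular.* On $\mathcal A$, the first phase is followed by a doubling. Consider a phase $j\in\{2,\dots,M\}$ that ends by time $T$ and has $\ell_j<2\ell^*$. All its steps start in $G$, and $\ell_j\ge2^{-M}\gamma$. By Lemma 4, each of them succeeds with probability at least $q_\eta(2\ell^*)\ge2p$. By Chernoff's bound, w. o. p. every such phase is followed by a doubling. Thus w. o. p. the lengths used up to time $\min\{T,Mn\}$ are those of some regular schedule.

*Small gradients are avoided.* For the given $\ell_1$ there are at most $2^M$ regular schedules. Run all of them with the same vectors $z_t$. W. o. p. the actual run coincides with one of these runs up to time $\min\{T,Mn\}$. Lemma 8 and a union bound give $\mathsf P\{T\le Mn,\ x_T\in S_\eta\}=e^{-\Omega(n)}$ for the actual run.

*The set $G$ is left in time.* Call a successful step among the first $Mn$ steps *counted* if it starts in $G$ and uses a length $\ell\ge\gamma$. By Lemma 4, each counted step decreases $f$ by at least $\kappa$ with conditional probability at least $1/2$. For $n$ large, at most $Ln/\kappa$ counted steps can do so. By Chernoff's bound, w. o. p. there are fewer than $4Ln/\kappa$ counted steps.

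Suppose that $T\ge Mn$ and that the schedule is regular. Since $\ell_M\ge\ell_1$, at least $(M-3)/2>4L/(\kappa p)$ of the phases $2,\dots,M-1$ are followed by a doubling. Each of them contains more than $pn$ counted steps, so there are more than $4Ln/\kappa$ in total. Hence $T<Mn$ w. o. p. □

## 5. Recognizing the absence of traps

We give three sufficient conditions for (A3). The first concerns the runtime of Langevin dynamics. Say that *Langevin dynamics crosses the band* if there is a $\beta_0>0$ with the following property. For every $\beta\ge\beta_0$ there are constants $\tau>0$ and $q\in(0,1)$ such that the diffusion (1), from every starting point in $B$, visits $\{f\le E\}$ by time $\tau$ with probability at least $q$.

**Lemma 10.** *Assume (A1), let $\nabla f$ be $L$-Lipschitz on $\mathbb R^n$, and let Langevin dynamics cross the band. Then, for every constant $\varepsilon>0$, (A3) holds for the band $B':=\{E+\varepsilon n<f<E'-\varepsilon n\}$.*

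**Proof.** Fix $\beta\ge\beta_0$ and a starting point in $B'$. Let $\mathcal W$ be the set of driving paths for which the solution of (1) visits $\{f\le E\}$ by time $\tau$.

Add to a driving path a function $h$ with $h(0)=0$ and $\int_0^\tau|h'|^2\le\delta^2n$. By Gronwall's inequality, this moves the solution by at most $\sqrt{2\tau}\,e^{\beta L\tau}\delta\sqrt n$. For a small constant $\delta$ this is less than $\varepsilon\sqrt n/L$. By Lemma 3, every such perturbation of a path in $\mathcal W$ makes the solution leave $B'$ by time $\tau$.

By the Gaussian isoperimetric inequality on Wiener space [4], these perturbed paths have probability at least $\Phi(\Phi^{-1}(q)+\delta\sqrt n)$. So, for $n$ large, the diffusion stays in $B'$ up to time $\tau$ with probability at most $e^{-\delta^2n/4}$, wherever it starts.

The semigroup of the diffusion killed on leaving $B'$ is symmetric with respect to $e^{-\beta f}\mathrm dx$. Its Dirichlet form is $\int|\nabla u|^2e^{-\beta f}$, with a domain that contains $C^1_c(B')$ [6, Section 4.4]. We have bounded its norm on $L^\infty$ at time $\tau$ by $e^{-\delta^2n/4}$. By symmetry and interpolation, the same bound holds on $L^2$. The spectral theorem now gives

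$$\int|\nabla u|^2e^{-\beta f}\ge\frac{\delta^2n}{4\tau}\int u^2e^{-\beta f}\qquad\text{for all }u\in C^1_c(B').$$

With $u=\psi e^{\beta f/2}$, this is (A3) with $c=\delta^2/\tau$. □

Applying Lemma 10 and then Theorem 9, both with $\varepsilon/2$, yields our main result.

**Theorem 11.** *Let a scenario satisfy (A1) and (A2), let $\nabla f$ be $L$-Lipschitz on $\mathbb R^n$, and let Langevin dynamics cross the band. For all constants $\varepsilon>0$ and $\gamma\in(0,1]$ there is a constant $p_0>0$ such that the following holds for every constant $p\in(0,p_0]$. From every initialization satisfying (5), the (1+1) ES with the $p$-rule w. o. p. finds a point $x$ with $f(x)\le E+\varepsilon n$ within $O(n)$ steps.*

The other two conditions are geometric. The first says that all nearly critical points in the band are saddles with many descending directions. A condition of this kind is used for Langevin dynamics on the sphere in [22].

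**Lemma 12.** *Assume (A1). Suppose that, for a constant $\delta>0$, the Hessian has at least $\delta n$ eigenvalues $\le-\delta$ at every $x\in B$ with $|\nabla f(x)|^2\le\delta n$. Then (A3) holds.*

**Proof.** The matrix $A:=I-\nabla^2f/(2L)$ has its spectrum in $[1/2,3/2]$. Choose a constant integer $j$ with $\delta^2(1+\delta/(2L))^j\ge L+2$. Then $\operatorname{tr}(A^j\nabla^2f)\le Ln$ everywhere in $B$, and $\operatorname{tr}(A^j\nabla^2f)\le-2n$ wherever $|\nabla f|^2\le\delta n$.

Consider the vector field $V:=A^j\nabla f$, and put $v_i:=A^{j-1-i}\nabla f$. By the symmetry of third derivatives,

$$\operatorname{div}V=\operatorname{tr}(A^j\nabla^2f)-\frac1{2L}\sum_{i=0}^{j-1}\operatorname{tr}\big(A^i\,\partial_{v_i}\nabla^2f\big).$$

Let $C:=j(3/2)^j$. By (A1) and $\|A^i\|_F\le(3/2)^i\sqrt n$, the last term has absolute value at most $C\sqrt n\,|\nabla f|\le C^2|\nabla f|^2+n$. Hence

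$$\beta\,V\cdot\nabla f-\operatorname{div}V\ge(\beta2^{-j}-C^2)\,|\nabla f|^2-n-\operatorname{tr}(A^j\nabla^2f).$$

For $\beta\ge2^j(C^2+(L+2)/\delta)$, the right side is at least $n$, whether or not $|\nabla f|^2\le\delta n$. Integration by parts gives

$$n\int\psi^2\le\int\psi\,V\cdot(2\nabla\psi+\beta\psi\nabla f)\le(3/2)^jL\sqrt n\,\|\psi\|_2\sqrt{\mathcal E_\beta(\psi)} .$$

This is (A3) with $c=(2/3)^{2j}/L^2$. □

The last condition allows local minima. Let $n=md$ with $d$ constant, and write $x=(x^1,\dots,x^m)$ with blocks $x^i\in\mathbb R^d$. Let $\operatorname{gain}_i(x)$ be the largest decrease of $f$ obtainable by moving $x^i$ to any point of $\mathbb R^d$, however far away.

**Lemma 13.** *Let $\lambda,D,L,\delta$ be positive constants and let $f\in C^2(\mathbb R^n)$. Suppose that every function $F:\mathbb R^d\to\mathbb R$ obtained from $f$ by fixing all blocks but one satisfies $\|\nabla^2F\|\le L$, and that $F(y)-\lambda|y|^2$ varies by at most $D$. If $\sum_i\operatorname{gain}_i\ge\delta n$ on $B$, then (A3) holds.*

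**Proof.** Consider one such $F$, shifted so that $\min F=0$. Let $Z_\beta:=\int e^{-\beta F}$ and $\mu:=e^{-\beta F}/Z_\beta$. Let $\psi\in C^1_c(\mathbb R^d)$ with $\int\psi^2=1$. The Gaussian logarithmic Sobolev inequality and the Holley–Stroock perturbation principle [3, Chapter 5] give

$$\int\psi^2\ln\frac{\psi^2}\mu\le\frac{e^{\beta D}}{4\beta\lambda}\int|2\nabla\psi+\beta\psi\nabla F|^2 .$$

By Jensen's inequality, the left side is at least $\frac\beta2\int F\psi^2-\ln(Z_{\beta/2}/Z_\beta)$.

The bound on the Hessian gives $Z_\beta\ge(2\pi/(\beta L))^{d/2}$. Since $F(y)\ge\lambda|y|^2-D$, we have $Z_{\beta/2}\le Z_1\le e^D(\pi/\lambda)^{d/2}$ for $\beta\ge2$. Thus, for all $\psi\in C^1_c(\mathbb R^d)$,

$$\int F\psi^2\le C_\beta\int|2\nabla\psi+\beta\psi\nabla F|^2+e_\beta\int\psi^2,$$

where $C_\beta$ and $e_\beta=O(\beta^{-1}\ln\beta)$ do not depend on $F$.

Apply this to the slices of a function $\psi\in C^1_c(B)$, integrate over the fixed blocks, and sum over $i$. This gives

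$$\delta n\int\psi^2\le C_\beta\,\mathcal E_\beta(\psi)+m\,e_\beta\int\psi^2 .$$

For all large $\beta$ we have $e_\beta\le\delta/2$, and (A3) follows. □

## 6. Two concrete scenarios

### 6.1. Random polynomials: Lower and upper bound

Fix $k\ge3$. Let $J$ be a $k$-tensor with independent standard normal entries, and let

$$H(x):=n^{-(k-1)/2}\sum_{i_1,\dots,i_k}J_{i_1\dots i_k}\,x_{i_1}\cdots x_{i_k},$$

where the subscripts denote coordinates. On the sphere $|x|=\sqrt n$ this is the pure spherical spin glass, which has exponentially many local minima in expectation [2]. Its *threshold energy* is

$$E_\infty:=2\sqrt{(k-1)/k}.$$

The value $-E_\infty n$ is approached by Subag's Hessian descent [23] and by low-temperature Langevin dynamics [22]. For even $k$, it is proved in [12] that algorithms with Lipschitz dependence on $J$ cannot do asymptotically better.

We begin with a lower bound, which allows exact function values and unlimited computation.

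**Theorem 14.** *Let an algorithm evaluate $H$ at no more than $n/2$ adaptively chosen points of the sphere. Then w. o. p. all values found exceed $-n$.*

**Proof.** Each value is $\sqrt n$ times the inner product of $J$ with a unit vector chosen by the algorithm. Orthonormalize these vectors in the order of the queries. The coordinates $g_1,g_2,\dots$ of $J$ in the resulting system are independent standard normal variables, and every value found satisfies $H^2\le n\sum_ig_i^2$. A $\chi^2$-variable with at most $n/2$ degrees of freedom is w. o. p. smaller than $n$. □

A standard net argument gives a constant $C_k$ such that w. o. p.

$$|J(v_1,\dots,v_k)|\le C_k\sqrt n\qquad\text{for all unit vectors }v_1,\dots,v_k. \tag{7}$$

The (1+1) ES works in $\mathbb R^n$, so we impose the constraint by a penalty. With $\hat x:=\sqrt n\,x/|x|$ and a constant $\lambda\ge4(C_k+2)$, let

$$f(x):=H(\hat x)+\lambda\,(|x|-\sqrt n)^2 .$$

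**Theorem 15.** *For every constant $\varepsilon\in(0,1/4]$ there is a constant $p_0>0$ such that the following holds for every constant $p\in(0,p_0]$. Let the (1+1) ES with the $p$-rule minimize $f$, with $\ell_1=1$ and a starting point on the sphere chosen independently of $J$. Then w. o. p. it finds within $O(n)$ steps a point $x$ with $H(\hat x)\le-(E_\infty-2\varepsilon)n$.*

Since $E_\infty-2\varepsilon>1$, Theorem 14 shows that no black-box algorithm achieves this with $o(n)$ evaluations.

**Proof.** Let $E:=-(E_\infty-\varepsilon)n$, $E':=2n$ and $s:=|x|/\sqrt n$. Assume (7). Then $f(x)\le2n$ implies $1/2\le s\le3/2$.

We have $f(x_0)\sim N(0,n)$ and $|\nabla f(x_0)|^2\sim k\chi^2_{n-1}$, so (5) holds w. o. p. with $\gamma=1$. Replacing $f$ by $\min\{f,2n\}$ then does not affect the run, and it removes the discontinuity at the origin. By Theorem 9, it suffices to show that w. o. p. (A1)–(A3) hold with constants that do not depend on $J$.

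*(A1).* Write $f(x)=nF(x/\sqrt n)$. By (7), the derivatives of $F$ of order at most three, viewed as multilinear forms, are $O(1)$ on the rescaled band. Hence $|\nabla f|=O(\sqrt n)$, $\|\nabla^2f\|=O(1)$ and $\|\partial_v\nabla^2f\|_F\le\sqrt n\,\|\partial_v\nabla^2f\|=O(|v|)$.

*(A2).* For a fixed $x$ in the shell $1/2\le s\le3/2$, the gradient of $x\mapsto H(\hat x)$ is a centered normal vector in $x^\perp$ with covariance $(k/s^2)I\succeq I$. The gradient of the penalty is orthogonal to it. Hence $\mathsf P\{x\in S_\eta\}\le(2e\eta)^{n/4}$ whenever $2e\eta\le1$.

The shell has volume at most $7^n$. So for each integer $j\ge1$ there is a constant $\eta_j$ such that the part of $S_{\eta_j}$ in the shell has expected volume at most $(2j^2)^{-n}$. By Markov's inequality, this volume is at most $j^{-n}$ for all $j$ at once, except with probability $\sum_j(2j)^{-n}$.

*(A3).* Let $U(\hat x)$ be the restriction of the quadratic form $\nabla^2H(\hat x)$ to $x^\perp$. We first repeat an argument of Subag [23]. For fixed $\hat x$, $U(\hat x)$ is a matrix from the Gaussian orthogonal ensemble with off-diagonal variance $k(k-1)/n$. Its spectral distribution tends to the semicircle law on $[-kE_\infty,kE_\infty]$. Put

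$$\phi(t):=\min\{1,(-kE_\infty+\varepsilon-t)_+\},\qquad Y(\hat x):=\tfrac1n\operatorname{tr}\phi(U(\hat x)).$$

Then $\mathsf E[Y(\hat x)]$ tends to a positive constant, which we call $3\delta_1$. By the Hoffman–Wielandt inequality, $Y(\hat x)$ is an $O(1/n)$-Lipschitz function of independent standard normal variables. Gaussian concentration gives $\mathsf P\{Y(\hat x)<2\delta_1\}=e^{-\Omega(n^2)}$.

Under (7), $Y$ is an $O(1)$-Lipschitz function of $\hat x/\sqrt n$. A union bound over a net of $e^{O(n)}$ points shows that w. o. p. $Y\ge\delta_1$ on the whole sphere. Then every $U(\hat x)$ has at least $\delta_1n$ eigenvalues $\le-kE_\infty+\varepsilon$.

For $x\in B$ and a unit vector $v\perp x$, differentiation and Euler's identity give

$$v^\top\nabla^2f(x)\,v=s^{-2}\Big(v^\top U(\hat x)\,v-\frac{kH(\hat x)}n\Big)+\frac{2\lambda(s-1)}s. \tag{8}$$

Suppose that $|\nabla f(x)|^2\le\delta n$. The radial derivative of $f$ is $2\lambda(s-1)\sqrt n$, so $2\lambda|s-1|\le\sqrt\delta$ and the penalty is at most $\delta n$. Since $f(x)>E$, we get $H(\hat x)/n\ge-E_\infty+\varepsilon-\delta$.

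On a subspace of dimension at least $\delta_1n$, the expression (8) is therefore at most $s^{-2}(k\delta-(k-1)\varepsilon)+2\sqrt\delta$. For a small constant $\delta\le\delta_1$ this is at most $-\delta$. By the min-max principle, Lemma 12 applies. □

### 6.2. Wide two-layer networks

In the second scenario the (1+1) ES approximates the global minimum. Consider $m$ neurons with weight vectors $x^1,\dots,x^m\in\mathbb R^d$, so that $n=md$. Let $h(y)\in\mathbb R^\nu$ list the outputs of a neuron with weights $y$ on $\nu$ training inputs. The network outputs $\bar h(x):=\frac1m\sum_ih(x^i)$, and its regularized loss is

$$\mathcal L(x):=R(\bar h(x))+\frac\lambda m\,|x|^2 .$$

We assume that $\lambda>0$, that $R$ is convex and $C^3$, and that $h$ is real-analytic and bounded, with bounded derivatives up to order three. The data $d,\nu,h,R,\lambda$ are fixed, and the width $m$ grows.

**Theorem 16.** *For all constants $\varepsilon,C>0$ and $\gamma\in(0,1]$ there is a constant $p_0>0$ such that the following holds for every constant $p\in(0,p_0]$. Let the (1+1) ES with the $p$-rule minimize $f:=m\mathcal L$, starting with $|x_0|\le C\sqrt n$, $|\nabla f(x_0)|\ge\gamma\sqrt n$ and $\ell_1=1$. Then w. o. p. it finds within $O(n)$ steps a point $x$ with $\mathcal L(x)\le\min\mathcal L+\varepsilon$. For suitable $C$ and $\gamma$, a standard normal $x_0$ meets the conditions w. o. p.*

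**Proof.** Put $\varepsilon':=\varepsilon/(2d)$ and $E:=\min f+\varepsilon'n$. Let $E'$ exceed the maximum of $f$ on $\{|x|\le C\sqrt n\}$ by $2\varepsilon'n$. Since $f(x)=\lambda|x|^2+O(n)$, we have $E'-E=O(n)$, and $|x|=O(\sqrt n)$ on $B$. Unless $x_0$ is already good enough, (5) holds with $\varepsilon'$. So it suffices to verify (A1)–(A3).

The vector $w(x):=\nabla R(\bar h(x))$ lies in a fixed compact set $\mathcal K$. With

$$V_w(y):=w\cdot h(y)+\lambda|y|^2,$$

the $i$th block of $\nabla f(x)$ is $\nabla V_{w(x)}(x^i)$.

*(A1).* The formula for the gradient shows that $|\nabla f|=O(\sqrt n)$ on $B$. The Hessian is the sum of two matrices. One is block-diagonal with blocks $\nabla^2V_{w(x)}(x^i)$. The other is $\frac1m\Xi^\top\nabla^2R(\bar h)\,\Xi$, where $\Xi:=(Dh(x^1),\dots,Dh(x^m))$ satisfies $\|\Xi\|_F=O(\sqrt m)$. Both have operator norm $O(1)$ on all of $\mathbb R^n$.

For a unit vector $v$ we have $|\partial_v\bar h|=O(m^{-1/2})$ and $\|\partial_v\Xi\|_F=O(1)$. The $i$th diagonal block has derivative $O(|v^i|+m^{-1/2})$. Hence $\|\partial_v\nabla^2f\|_F=O(1)$.

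*(A2).* Let $I_\eta(w):=\int\exp(-|\nabla V_w(y)|^2/\eta)\,\mathrm dy$. Since $|\nabla V_w(y)|\ge2\lambda|y|-O(1)$, this integral is finite and continuous in $w$. The function $V_w$ is analytic and not constant, so its critical points form a null set. Hence $I_\eta(w)\downarrow0$ as $\eta\downarrow0$. By Dini's theorem, the convergence is uniform on $\mathcal K$.

Take a finite $\sqrt\eta$-net in $\mathcal K$. If $|\nabla f(x)|^2<\eta n$, then some net point $w$ satisfies $\sum_i|\nabla V_w(x^i)|^2\le C'\eta m$, where $C'$ does not depend on $\eta$. For each net point, the set of such $x$ has volume at most $(e^{C'}I_\eta(w))^m$.

This proves (A2), even with $\mathbb R^n$ in place of $B$. Since the standard normal density is at most 1, it also proves the last claim of the theorem.

*(A3).* Let $x_*$ be a global minimizer and $w:=w(x)$. The convexity of $R$ gives

$$f(x)-f(x_*)\le\sum_i\big(V_w(x^i)-V_w(x_*^i)\big).$$

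Replacing $x^i$ by any $y$ changes $\bar h$ by $O(1/m)$. It therefore changes $mR(\bar h)$ by $O(1)$, and it changes $f$ by $V_w(y)-V_w(x^i)+O(1/m)$. Taking $y=x_*^i$, we get

$$\sum_i\operatorname{gain}_i(x)\ge f(x)-\min f-O(1)\ge\varepsilon'n/2$$

for $x\in B$ and $n$ large. So Lemma 13 applies. □

**Example.** The conclusion of Theorem 16 is false for gradient flow. Take $d=\nu=2$ and

$$h(y)=\tanh y_1\cdot(\tanh y_2,\ \tanh2y_2),\qquad R(u)=\tfrac12|u-t|^2,\qquad t=(2,-1).$$

Then $t\cdot h(1,1)>0$. For small $\lambda$, moving a small constant fraction of the neurons from $0$ to $(1,1)$ lowers $\mathcal L$ by a constant. So $\mathcal L(0)\ge\min\mathcal L+\Omega(1)$.

On the other hand, $t\cdot h$ vanishes to fourth order at the origin, and $h$ vanishes to second order. If all $|x^i|\le\varrho$, the $i$th block of $\nabla f$ is therefore $2\lambda x^i+O(\varrho^2|x^i|)$.

Start with all $|x^i|=\varrho$ for a small constant $\varrho$. Gradient flow then converges to the strict local minimum $0$. This starting point has $|\nabla f|=\Omega(\sqrt n)$, so Theorem 16 applies. The (1+1) ES gets within $\varepsilon$ of the global minimum, although it never accepts a worse point.

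## 7. Conclusion

For the functions studied in [13], the target success rate affects only constant factors. On multimodal functions, a small constant rate gives the same algorithm the worst-case guarantees of low-temperature Langevin dynamics. This holds up to an error of $\varepsilon n$, for smooth functions without plateaus, and the runtime remains linear in $n$. The proof needs no information on how the variables interact, since it rests on a single comparison between the success probability and the smoothing effect of a mutation.

The results are asymptotic. Our proof gives a $p_0$ that is exponentially small in $(\ell^*)^2$, and it requires $n$ to be very large, so it does not yield a parameter setting for practice. We have also proved no converse: the (1+1) ES might cross bands in which Langevin dynamics at a fixed temperature is trapped. Finally, it remains open which levels the strategy reaches with $p=1/5$, even for random polynomials.
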